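# An Exact Regret–Reconstruction Trade-off for Multi-Agent Bandits and Reinforcement Learning with Random Function Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much raw data cooperating agents must reveal under general function approximation. The *exposure* of a protocol is the expected fraction of its $T$ records that an observer recovers verbatim with $T$ guesses. The observer sees all messages, knows the environment, and has unlimited computation.

We first consider two-action contextual bandits in which $M$ agents act in turn, contexts are long uniformly random bit strings, and the reward class is generated by $N$ binary decision rules. Suppose that $\log T\ll\log N\ll T/M$ and $2\le M\ll\sqrt T$. For almost every such class, the optimal high-probability regret at exposure $p\ge 1/T$ is

$$(1+o(1))\sqrt{\frac{T\log N}{2\min\{1,\;p+1/M\}}}.$$

The lower bound allows $T^2$ interactive messages of any length and form, between parties that share no secret key. Thus matching the centralized regret exposes a $1-1/M-o(1)$ fraction of all records, while exposure $o(1/M)$ gives no first-order gain over learning alone. The same law holds for a corresponding family of episodic MDPs. These classes can have polylogarithmic Eluder dimension and log-covering number.

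## 1 Introduction

In cooperative reinforcement learning (RL), $M$ agents face the same environment and exchange messages through a server. Pooling their experience can reduce total regret by a factor of $\sqrt M$. A main reason to keep such a system distributed is the hope of obtaining this gain while the records stay with the agents.

For linear bandits the hope is justified. Agents can upload sums [Wang et al., 2020, He et al., 2022], and part of the gain survives when the sums are made differentially private [Zhou and Chowdhury, 2023]. Anonymous [2024] extended asynchronous cooperation to classes of bounded Eluder dimension, and designed the server's downloads to keep one agent's data from the others. In the other direction, however, those algorithms upload the local history itself. One would expect some better encoding to avoid this, since the agents only need to agree on a function with a short description.

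We show that for a typical class no such encoding exists. To first order, a protocol is worth exactly as much as one agent's data together with the records that can be reconstructed from its messages. Gradients, local models, sketches and added noise do not improve this exchange rate.

Our contributions are as follows. They concern the two-action model of Section 3 and the regime stated in the abstract.

- **A lower bound for all encodings.** For almost every class of $N$ binary rules, we bound regret from below in terms of exposure (Theorem 4.1). The bound applies to protocols with at most $T^2$ messages of unrestricted length and no shared secrets.
- **The exact trade-off.** A simple asynchronous algorithm matches the bound, including its leading constant (Theorem 4.2). The law already holds for two agents.
- **Episodic MDPs.** The same law holds, with an extra factor $H-1$, for a family of horizon-$H$ MDPs satisfying realizability and completeness (Theorem 5.1).
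- **A method for proving reconstruction.** We view the unknown rule as a noisy observation of the dataset. This gives a sharp inequality for a fully random rule, which we then transfer to a small class.

**Notation.** We write $[n]=\{1,\dots,n\}$. Logarithms are natural unless a base is shown, and $\|\cdot\|$ is the Euclidean norm. We write $a\ll b$ for $a=o(b)$, and $\widetilde O$ hides logarithmic factors.

## 2 Related Work

### 2.1 Multi-Agent Bandits and RL

Wang et al. [2020] studied synchronous distributed bandits. He et al. [2022] and Min et al. [2023] gave fully asynchronous algorithms for linear bandits and linear MDPs. Liang et al. [2026] obtained logarithmic communication cost for federated linear MDPs. The starting point of this paper is Anonymous [2024], which treats general function classes and counts communication rounds. We ask what the messages must contain.

| Work | Class | Uploads | Regret |
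|---|---|---|---|
| He et al. [2022] | linear | sums | $\widetilde O(\sqrt T)$ |
| Zhou and Chowdhury [2023] | linear | private sums | $\widetilde O(M^{1/4}\sqrt T)$ |
| Anonymous [2024] | general | raw records | $\widetilde O(\sqrt{T\dim_E(\mathcal F)\log N(\mathcal F)})$ |
| This paper (upper and lower bound) | $N$ random binary rules | any, with exposure $p$ | $(1+o(1))\sqrt{\frac{T\log N}{2\min\{1,p+1/M\}}}$ |

Table 1: Leading regret terms over $T$ rounds in total. The first two rows suppress the dimension and the privacy parameters.

### 2.2 Privacy and Communication Lower Bounds

Private learning without a trusted party can be much harder than centralized learning [Kasiviswanathan et al., 2011, Cheu and Ullman, 2021, Zhang et al., 2024]. The same is true of learning with few bits [Braverman et al., 2016, Dagan and Shamir, 2018]. These results show that an accurate protocol violates differential privacy or has long messages. Neither conclusion implies that any record can be recovered, as Remark 4.5 illustrates.

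### 2.3 Reconstruction and Memorization

Answering many queries accurately permits reconstruction [Dinur and Nissim, 2003] or tracing [Dwork et al., 2015]. Some learning problems force the output to memorize training data [Brown et al., 2021, Attias et al., 2024, Feldman et al., 2025]. These are the closest results in spirit, and they apply even to a centralized learner. In our problem a centralized learner needs to publish only an index in $[N]$, so the leakage is caused by the data being distributed. Gradient inversion [Zhu et al., 2019] recovers records from particular federated protocols, whereas our bound covers every protocol in the model.

## 3 Preliminaries

### 3.1 Multi-Agent Contextual Bandits

There are $T=Mn\ge2$ rounds, and agents $1,\dots,M$ are active in cyclic order. Contexts $x_t$ are independent and uniform on $\mathcal X=\{0,1\}^b$, where $10\log_2T\le b\le T$. The active agent chooses $a_t\in\{\pm1\}$ and receives a Bernoulli reward $r_t$ with mean $f^*(x_t,a_t)$.

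A *table* is a sequence $\sigma=(\sigma_1,\dots,\sigma_N)$ of rules $\sigma_\theta:\mathcal X\to\{\pm1\}$. It is known to everyone and defines the class

$$\mathcal F_\sigma=\Big\{f_{\theta,\epsilon}(x,a)=\frac{1+\epsilon a\sigma_\theta(x)}2:\ \theta\in[N],\ \epsilon\in[0,1]\Big\}.$$

An *environment* is a choice of $f^*=f_{\theta,\epsilon}\in\mathcal F_\sigma$.

The label $y_t=a_t(2r_t-1)$ has conditional mean $\epsilon\sigma_\theta(x_t)$, whichever action is taken. We call $z_t=(x_t,y_t)$ the *record* of round $t$. Records may therefore be regarded as i.i.d. and drawn in advance.

**Learning Objective.** The regret is

$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big[\max_af^*(x_t,a)-f^*(x_t,a_t)\Big]=\frac\epsilon2\sum_{t=1}^T\big(1-a_t\sigma_\theta(x_t)\big).\tag{1}$$

Our error terms are controlled by

$$\zeta=\sqrt{\frac{\log T}{\log N}}+\sqrt{\frac{M\log N}T}.$$

**Assumption 3.1 (used for asymptotic statements).** As $T\to\infty$, we have $\zeta\to0$ and $2\le M=o(\sqrt T)$. The failure probability $\delta$ satisfies $1/T\le\delta=o(1)$.

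### 3.2 Multi-Agent Episodic MDPs

The agents take turns playing $K$ episodes of horizon $H\ge2$, with i.i.d. initial states. If $\pi_k$ is the policy of episode $k$, the regret is

$$\mathrm{Reg}(K)=\sum_{k=1}^K\big[V_1^*(s_1^k)-V_1^{\pi_k}(s_1^k)\big].$$

Classes $\mathcal F_1,\dots,\mathcal F_H$ are *realizable* if $Q_h^*\in\mathcal F_h$ for all $h$. They are *complete* if the Bellman operator maps $\mathcal F_{h+1}$ into $\mathcal F_h$, where $\mathcal F_{H+1}=\{0\}$.

### 3.3 Eluder Dimension and Covering Number

The Eluder dimension $\dim_E(\mathcal F,\gamma)$ [Russo and Van Roy, 2013] is the greatest length of a sequence $w_1,w_2,\dots$ with the following property. For some $\gamma'>\gamma$ and every $i$, there are $f,f'\in\mathcal F$ with

$$\sum_{j<i}(f-f')^2(w_j)\le\gamma'^2<(f-f')^2(w_i).$$

The covering number $N(\mathcal F,\gamma)$ is taken in the supremum norm.

**Proposition 3.2.** For all but a $1/T$ fraction of tables, and for all $\gamma>0$,

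$$\dim_E(\mathcal F_\sigma,\gamma)\le2b+4\log_2N+3,\qquad N(\mathcal F_\sigma,\gamma)\le N\lceil1/\gamma\rceil.$$

For example, take $b=\lceil10\log_2T\rceil$ and $\log N\asymp\log^2T$. Then the Eluder dimension and the log-covering number at scale $1/T$ are both $O(\log^2T)$.

### 3.4 Communication Protocol and Exposure

In a *protocol*, the agents and the server send at most $T^2$ messages, in a fixed order of speakers. A party with nothing to say sends a blank. Each message is a measurable function of the sender's records, its private coins, and earlier messages. It takes values in any standard Borel space, so its length is unrestricted.

The coins of different parties are independent. Public randomness can be sent as a first message. An agent's actions depend on its own observations, its coins and the messages. This model includes the asynchronous protocol of Anonymous [2024], which has $2T$ message slots.

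The *transcript* $\Pi$ is the sequence of all messages. In a star network, the server sees all of it.

**Definition 3.3 (Exposure).** An *attack* is a randomized map from $\Pi$ to a list $S$ of at most $T$ records. It may depend on the table, the protocol and the environment. The exposure of a protocol is

$$\sup_{f^*\in\mathcal F_\sigma}\ \sup_{\text{attacks}}\ \frac1T\,\mathbb E\,\#\{t:z_t\in S\}.$$

A guess counts only if all $b+1$ bits are correct. Knowing the environment is of no use by itself: a protocol with no messages has exposure at most $T2^{-b}\le T^{-9}$.

**Definition 3.4.** $\mathrm{Reg}^*_\sigma(p)$ is the infimum of the numbers $r$ for which some protocol of exposure at most $p$ has $\mathbb P(\mathrm{Reg}(T)\le r)\ge1-\delta$ in every environment.

## 4 Multi-Agent Contextual Bandits

### 4.1 Algorithm: Async-Relay

Agent $M$ acts as a leader. The other agents give up some records verbatim, and the leader combines these with its own. Every exchange is initiated by the active agent at the end of its round.

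**Algorithm 1 (Async-Relay).** The inputs are $u\in\{0,\dots,n\}$ and $\beta=\sqrt{2\log(NT^3)}+1$. In round $t$, the active agent $m$ does the following.

1. If it knows an announced index $\hat\theta$, it plays $\sigma_{\hat\theta}(x_t)$. Otherwise it plays a uniformly random sign.
2. If $m<M$, it uploads $z_t$ when this is one of its first $u$ records. It then downloads the announcement, if there is one.
3. If $m=M$, it downloads the uploaded records and pools them with its own into a multiset $Z$. If nothing has been announced yet, it announces the smallest $\theta$, if any, such that

$$\sum_{(x,y)\in Z}y\,\sigma_\theta(x)\ge\beta\sqrt{|Z|}.\tag{2}$$

The algorithm makes no attempt to disguise what it shares. Our main result is that it is nevertheless asymptotically optimal.

### 4.2 Theoretical Results

**Theorem 4.1 (Lower bound).** In the model of Section 3, let $M\ge1$ and $\zeta\le1/300$. All but a $1/T$ fraction of tables have the following property. For every protocol of exposure at most $p$ and every integer $X\in[1,T]$, there is an environment in which, with probability at least $1-pT/X-1/T$,

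$$\mathrm{Reg}(T)\ge(1-152\zeta)\,T\sqrt{\frac{\log N}{2(X+T/M)}}.$$

**Theorem 4.2 (Exact trade-off).** Under Assumption 3.1, for all but a $3/T$ fraction of tables and uniformly over $p\in[1/T,1]$,

$$\mathrm{Reg}^*_\sigma(p)=(1+o(1))\sqrt{\frac{T\log N}{2\min\{1,\,p+1/M\}}}.$$

**Remark 4.3 (The price of a regret guarantee).** At $p=1$ we recover $\sqrt{T\log N/2}$, the classical value for prediction with expert advice [Cesa-Bianchi et al., 1997]. In the setting of Theorem 4.2, a protocol whose high-probability regret is within a factor $c$ of this value has exposure at least

$$\frac{1-o(1)}{c^2}-\frac1M.$$

For $c\to1$ and $M\to\infty$, almost the whole dataset is recovered. With the parameters after Proposition 3.2 and $M=T^{\Omega(1)}$, any $\widetilde O(\sqrt T)$ guarantee exposes $T/\mathrm{polylog}(T)$ records.

**Remark 4.4 (Differential privacy).** Suppose $\Pi$ is $(\varepsilon_0,\delta_0)$-differentially private under replacement of one record. Resampling $z_t$ shows that the exposure is at most $e^{\varepsilon_0}T2^{-b}+\delta_0$. So in the setting of Theorem 4.2, protocols with $\varepsilon_0\le8\log T$ and $\delta_0=o(1/M)$ do not improve even the leading constant of isolated learning.

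**Remark 4.5 (Why the class is random).** Parities are the usual hard instance for privacy and communication, but they allow records to be hidden. An agent can add one secret uniform vector, modulo 2, to all its contexts and upload the result. Each context remains uniform given the upload. Yet the likelihood ratio of the true parity against $\epsilon=0$ falls by a factor of at most 2 per agent. Theorem 4.1 shows that almost every class admits no such device.

## 5 Multi-Agent Reinforcement Learning

### 5.1 The MDP Family

Each $f\in\mathcal F_\sigma$ defines a layered MDP with actions $\pm1$. The initial state $x$ is uniform on $\mathcal X$ and pays no reward. Action $a$ leads to the state $\mathsf{good}$ with probability $f(x,a)$, and to $\mathsf{bad}$ otherwise. These two states are absorbing and pay 1 and 0, respectively, at each of the steps $2,\dots,H$.

Take $\mathcal F_1=(H-1)\mathcal F_\sigma$. For $h\ge2$, take $\mathcal F_h=\{Q_h^*\}$, which does not depend on $f$.

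The record of an episode is $(x,y)$, where $y=a_1$ if $\mathsf{good}$ is reached and $y=-a_1$ otherwise. Together with $a_1$, it determines every state and reward of the episode. Protocols and exposure are defined as before, with $T=K$.

### 5.2 Theoretical Results

**Theorem 5.1.** These classes are realizable and complete. Under Assumption 3.1 with $T=K$, all but a $4/K$ fraction of tables satisfy both of the following.

1. Every $\mathcal F_h$ has Eluder dimension $O(b+\log N)$ at all scales.
2. Uniformly over $p\in[1/K,1]$, the optimal regret that can be guaranteed on this family with probability $1-\delta$ and exposure at most $p$ is

$$(1+o(1))\,(H-1)\sqrt{\frac{K\log N}{2\min\{1,\,p+1/M\}}}.$$

Hence realizability, completeness and small Eluder dimension do not suffice for cooperation without exposing raw data.

## 6 Proof Sketch

We track the likelihood ratio $G$ of the transcript under the true rule against the environment with $\epsilon=0$. The goal is to show that $\log G$ cannot much exceed $\epsilon^2X/2$ unless about $X$ records can be recovered.

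### 6.1 A Fully Random Rule

Encode the dataset as a vector $v$, with $v_x=y$ if $(x,y)$ is a record and $v_x=0$ otherwise. Suppose the rule were drawn from the uniform measure $\mu$ on $\{\pm1\}^{\mathcal X}$. Given the data, its signs would be independent with means $\epsilon v_x$, so the rule would be a noisy observation of $v$. The squared norm of the posterior mean of $v$ is at most the expected number of records recovered by sampling from the posterior.

**Lemma 6.1.** Let $\epsilon,\lambda\in(0,1)$ and $\kappa=\frac{\epsilon^2(1+\epsilon)^2}{2(1-\lambda)}$. Let $\nu$ be a nonzero measure of mass at most one on $\{0,\pm1\}^{\mathcal X}$. For $\tau\in\{\pm1\}^{\mathcal X}$, define

$$G(\tau)=\int\prod_x(1+\epsilon v_x\tau_x)\,d\nu(v),\qquad\bar v(\tau)=\frac1{G(\tau)}\int v\prod_x(1+\epsilon v_x\tau_x)\,d\nu(v).$$

Then

$$\mathbb E_{\tau\sim\mu}\Big[G(\tau)^{1+\lambda}e^{-\lambda\kappa\|\bar v(\tau)\|^2}\Big]\le1.$$

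This is an exponential-moment relative of the identities linking information and estimation error [Duncan, 1970, Guo et al., 2005].

### 6.2 Transfer to a Small Class

We hide each agent's dataset among $R\approx e^{\epsilon^2n/2}$ posterior samples, as in importance sampling and random coding [Chatterjee and Diaconis, 2018, Havasi et al., 2019]. These lists approximately determine $G$ and the posterior mean. They take only $R\cdot\mathrm{poly}(T)$ bits to describe, however long the messages are.

A description of this length can be tailored to only about that many rows of a random table, in the spirit of Unruh [2007]. These rows are negligible as long as $G$ is well below $N/R$. This accounts for the term $T/M$.

A single message could carry $G$ past the range in which this argument works. We therefore slow the protocol down, an idea familiar from interactive compression [Barak et al., 2010]. Then $G$ must visit a narrow window on its way up, and we show that such a visit is unlikely without reconstruction.

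## 7 Conclusions

For almost every class of binary rules in the regime studied, the benefit of cooperation is determined to first order by the number of records it exposes. Hiding records from the server therefore requires special structure in the class, or a resource outside our model, such as shared secrets or computational assumptions.

Our classes are random, the attack is not efficient, and the number of messages is bounded by $T^2$. Finding explicit classes with the same law and removing the message bound remain open.

## A The Lower Bound: Proof of Theorem 4.1

We give each agent all its records in advance and let it read the whole transcript. This only enlarges the set of protocols.

### A.1 Parameters and Likelihood Ratios

Fix $X$. Set $\lambda=\zeta$ and

$$\epsilon=(1-150\zeta)\sqrt{\frac{2\log N}{X+n}},$$

and let $\kappa$ be as in Lemma 6.1. Define

$$\Gamma=T^{10},\qquad\Lambda=e^{\kappa n}\Gamma^{1/\lambda},\qquad A=e^{\kappa(\sqrt X+2)^2}\Gamma^{5/\lambda}.$$

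Let $R$ be a power of two in $[\Gamma^2\Lambda,2\Gamma^2\Lambda]$.

The definition of $\zeta$ gives $\log T\le\zeta^2\log N\le\zeta^4n$. Hence $T\ge10^9$, $\epsilon\le\sqrt2\zeta$ and $n^{-1/2}\le\zeta$. It follows that $(\sqrt X+2)^2+n\le(1+6\zeta)(X+n)$, and so

$$\kappa\big((\sqrt X+2)^2+n\big)\le e^{-289\zeta}\log N\le(1-144\zeta)\log N.$$

Also $2\Gamma^{6/\lambda+6}\le T^{121/\lambda}\le N^{121\zeta}$. Together these give

$$AR\,\Gamma^4\le N.\tag{3}$$

Let $D_m$ be the records of agent $m$, and let $D=(D_1,\dots,D_M)$. Call $D$ *simple* if its $T$ contexts are distinct. This fails with probability at most $T^2/\Gamma$. For simple $D$, let $v(D)$ be the vector of Section 6.1. Otherwise set $v(D)=0$. In both cases $\|v(D)\|^2\le T$.

Write $\mathbb P_\theta$ for the law under $f_{\theta,\epsilon}$, write $\mathbb P_0$ for the law with $\epsilon$ replaced by 0, and put $\overline{\mathbb P}=\frac1N\sum_{\theta\in[N]}\mathbb P_\theta$. For a sequence $Z$ of records, let

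$$L_\tau(Z)=\prod_{(x,y)\in Z}(1+\epsilon y\tau_x),\qquad L_m=L_{\sigma_\theta}(D_m).$$

If $W$ is generated from the data and coins without using $\theta$, its likelihood ratio under $\mathbb P_\theta$ against $\mathbb P_0$ is $\mathbb E_0[\prod_mL_m\mid W]$.

Given a transcript prefix $\pi$, the parties' data and coins remain independent across parties. Indeed, conditioning on a new message changes only the sender's conditional law. This is the rectangle property [Bar-Yossef et al., 2004]. The likelihood ratio of $\pi$ is therefore

$$G(\pi)=\prod_mg_m(\pi),\qquad g_m(\pi)=\mathbb E_0[L_m\mid\pi].$$

For a prefix of any fixed length,

$$\mathbb E_\theta[1/g_m]=1,\qquad\mathbb E_\theta[g_m/L_m]=1,\qquad\mathbb P_\theta(L_m>\Lambda)\le1/\Gamma.\tag{4}$$

The first two expectations equal $\mathbb E_0\prod_{m'\ne m}L_{m'}$ and $\mathbb E_0G$, respectively. The last bound is Markov's inequality applied to $\mathbb E_\theta L_m^\lambda\le e^{\lambda\kappa n}$. That moment bound follows from Lemma 6.1 with $\nu$ a point mass on a vector with $n$ nonzero entries, because the signs $y_t\sigma_\theta(x_t)$ are i.i.d. with mean $\epsilon$.

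### A.2 Typical Tables

We define two families of subsets of $\{\pm1\}^{\mathcal X}$. Neither depends on the table or the protocol.

An *array* $\mathbf D$ consists of $M$ lists, each containing $R$ sequences of $n$ records. Let $\nu_{\mathbf D}$ be the law of the dataset obtained by choosing one entry from each list, uniformly and independently. Put

$$G^\circ(\tau)=\mathbb E_{\nu_{\mathbf D}}\big[L_\tau(D)\mathbf 1\{D\text{ simple}\}\big],\qquad v^\circ(\tau)=\frac{\mathbb E_{\nu_{\mathbf D}}[v(D)L_\tau(D)]}{G^\circ(\tau)},$$

$$B(\mathbf D)=\Big\{\tau:\ G^\circ(\tau)\ge\frac A{2\Gamma},\ \ \|v^\circ(\tau)\|\le\sqrt X+2\Big\}.$$

This set is empty if $\nu_{\mathbf D}$ charges no simple dataset. For simple $D$ we have $L_\tau(D)=\prod_x(1+\epsilon v_x(D)\tau_x)$. Lemma 6.1 and Markov's inequality therefore give

$$\mu(B(\mathbf D))\le\Big(\frac{2\Gamma}A\Big)^{1+\lambda}e^{\lambda\kappa(\sqrt X+2)^2}\le\frac4{A\Gamma^3}.$$

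Next, for distinct contexts $x_1,\dots,x_n$ and signs $a_1,\dots,a_n$, put

$$B'(x,a)=\Big\{\tau:\ \sum_ia_i\tau_{x_i}>\sqrt{2n\log N}\Big\}.$$

Hoeffding's inequality gives $\mu(B'(x,a))\le1/N$.

**Lemma A.1.** All but a $1/T$ fraction of tables satisfy, for all $X$, $\mathbf D$, $x$ and $a$,

$$\#\{\theta:\sigma_\theta\in B(\mathbf D)\}\le\frac{8N}{A\Gamma^3}+R\Gamma,\qquad\#\{\theta:\sigma_\theta\in B'(x,a)\}\le2+\Gamma.\tag{5}$$

*Proof.* For a fixed set $B$ and a uniformly random table, the number $Y$ of rows in $B$ satisfies $\mathbb Ee^Y\le e^{(e-1)N\mu(B)}$. Hence $\mathbb P(Y>2N\mu(B)+s)\le e^{-s}$ for every $s\ge0$.

For each $X$ there are $2^{(b+1)RT}\le e^{R\Gamma/2}$ arrays. There are at most $e^{\Gamma/2}$ sets $B'$. Take $s=R\Gamma$ and $s=\Gamma$, respectively. The total failure probability is at most $(T+1)e^{-\Gamma/2}\le1/T$. ∎

From now on, fix such a table and a protocol of exposure at most $p$.

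### A.3 Slowing Down the Protocol

Replace each message $w$, sent after an original prefix $\pi$, by the following steps.

1. The sender draws $R-1$ independent decoys from the law of that message under $\mathbb P_0(\cdot\mid\pi)$.
2. It inserts $w$ at a uniformly random position and sends the resulting list.
3. It sends the position of $w$, one bit at a time.

The result again satisfies the rectangle property and (4). By (3), it has at most $T^2(1+\log_2R)\le T^3$ messages. Let $\Pi_s$ be its first $s$ messages, and put

$$G_s=G(\Pi_s),\qquad\bar v_s=\mathbb E_\theta[v(D)\mid\Pi_s].$$

Given the original messages, the decoys and positions are independent of the data. Thus, once a position is fully revealed, $G_s$ and $\bar v_s$ equal their values for the corresponding original prefix.

**Lemma A.2.** For every $\theta$:

1. $\mathbb P_\theta\big(\max_s\|\bar v_s\|^2>X\big)\le pT/X$.
2. With $\mathbb P_\theta$-probability at least $1-4T^2/\Gamma$, we have $G_s\le2\Gamma G_{s-1}$ for all $s$.

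*Proof.* For part 1, consider the attack that outputs a fresh sample $D'$ from $\mathbb P_\theta(D\in\cdot\mid\Pi)$. The inner product $\langle v(D),v(D')\rangle$ is at most the number of recovered records. Therefore

$$\mathbb E_\theta\big\|\mathbb E_\theta[v(D)\mid\Pi]\big\|^2=\mathbb E_\theta\langle v(D),v(D')\rangle\le pT.$$

Now apply Doob's inequality to the submartingale $\|\bar v_s\|^2$.

For part 2, note that under $\mathbb P_0$ the entries of a list are i.i.d. given the past. The position is then uniform given the list. Each of its bits has conditional $\mathbb P_0$-probability $1/2$, so it multiplies $G$ by at most 2.

Sending the list $(w_1,\dots,w_R)$ multiplies $G$ by $\frac1R\sum_i\rho(w_i)$, where $\rho(w)=G(\pi,w)/G(\pi)$. For the server, $\rho=1$. For the true message of agent $m$, (4) shows that, except with probability $3/\Gamma$,

$$\rho(w)=L_m\cdot\frac{g_m(\pi,w)}{L_m}\cdot\frac1{g_m(\pi)}\le\Lambda\Gamma^2\le R.$$

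The decoys contribute a term of mean at most 1 to the average. This term exceeds $\Gamma$ with probability at most $1/\Gamma$. So the multiplier is at most $1+\Gamma$, except with probability $4/\Gamma$. A union bound over the original messages finishes the proof. ∎

### A.4 The Likelihood Ratio Stays Small

**Lemma A.3.** For each fixed $s$,

$$\overline{\mathbb P}\big(A<G_s\le2\Gamma A,\ \ \|\bar v_s\|^2\le X\big)\le2T^3/\Gamma.$$

*Proof.* Write $g_m=g_m(\Pi_s)$. For each $m$, draw $R-1$ independent decoys from $\mathbb P_0(D_m\in\cdot\mid\Pi_s)$ and insert $D_m$ at a uniformly random position. Let $\mathbf D$ be the resulting array, and let $W=(\Pi_s,\mathbf D)$. This construction does not use $\theta$.

Under $\mathbb P_0$, given $\Pi_s$, the lists are independent and each has i.i.d. entries. So the conditional law of $D$ given $W$ is $\nu_{\mathbf D}$. The likelihood ratio of $W$ is therefore

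$$G^+=\prod_mg_m^+,\qquad g_m^+=\frac1R\sum_{Z\text{ in list }m}L_{\sigma_\theta}(Z).$$

Under $\mathbb P_\theta$, given $W$, the true positions are independent, with probabilities proportional to $L_{\sigma_\theta}$. Put

$$v^+=\mathbb E_\theta[v(D)\mid W],\qquad q=\mathbb P_\theta(D\text{ simple}\mid W).$$

We prove four estimates under $\mathbb P_\theta$.

**(a) $G^+\ge G_s/\Gamma$, except with probability $1/\Gamma$.** This follows from $\mathbb E_\theta[G_s/G^+]=\mathbb E_0G_s=1$.

**(b) $G^+\le\Gamma G_s$, except with probability $(2M+2)/\Gamma$.** Write $g_m^+=L_m/R+\hat g_m$, where $\hat g_m$ is the contribution of the decoys. Given $\Pi_s$, the $\hat g_m$ are independent with means at most $g_m$.

By (4), except with probability $2M/\Gamma$, every $m$ has $L_m\le\Lambda$ and $g_m\ge1/\Gamma$. Then $L_m/R\le g_m/\Gamma$, so

$$G^+\le\prod_m(g_m/\Gamma+\hat g_m).$$

The conditional mean of this product is at most $(1+1/\Gamma)^MG_s\le2G_s$. Markov's inequality gives the claim.

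**(c) $\|v^+-\bar v_s\|\le1$, except with probability $8MT/\Gamma$.** Let $\omega_m=L_m/(Rg_m^+)\le1$ be the posterior weight of the true entry of list $m$. We have $\mathbb E_\theta[1/g_m^+]=\mathbb E_0\prod_{m'\ne m}g^+_{m'}=1$. Hence

$$\mathbb E_\theta\,\omega_m\le\mathbb P_\theta(L_m>\Lambda)+\Lambda/R\le2/\Gamma.$$

The vector $v^+$ is a weighted average of $v$ over all choices of one entry per list. Let $v^-$ be the same average, renormalized after deleting the true entries. The deleted choices have total weight at most $\sum_m\omega_m$, so $\|v^+-v^-\|\le2\sqrt T\sum_m\omega_m$.

Given $\Pi_s$, the vector $v^-$ is independent of $D$. Thus $\mathbb E_\theta\langle v(D)-\bar v_s,\,v^--\bar v_s\rangle=0$, and

$$\begin{aligned}\mathbb E_\theta\|v^+-\bar v_s\|^2&=\mathbb E_\theta\langle v(D)-\bar v_s,\ v^+-\bar v_s\rangle\\&=\mathbb E_\theta\langle v(D)-\bar v_s,\ v^+-v^-\rangle\le4T\sum_m\mathbb E_\theta\,\omega_m\le\frac{8MT}\Gamma.\end{aligned}$$

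**(d) $q\ge1-1/T$, except with probability $T^3/\Gamma$.** This follows from $\mathbb E_\theta(1-q)\le T^2/\Gamma$.

Now suppose that (a)–(d) and the event in the lemma all hold. Then

$$G^\circ(\sigma_\theta)=qG^+\ge\frac A{2\Gamma},\qquad\|v^\circ(\sigma_\theta)\|=\frac{\|v^+\|}q\le\frac{\sqrt X+1}{1-1/T}\le\sqrt X+2.$$

So $\sigma_\theta\in B(\mathbf D)$, and also $G^+\le2\Gamma^2A$. Change measure to $\mathbb P_0$, under which the law of $\mathbf D$ does not depend on $\theta$. By (5) and (3),

$$\begin{aligned}\overline{\mathbb P}\big(\sigma_\theta\in B(\mathbf D),\ G^+\le2\Gamma^2A\big)&\le\frac{2\Gamma^2A}N\,\mathbb E_0\,\#\{\theta:\sigma_\theta\in B(\mathbf D)\}\\&\le\frac{16}\Gamma+\frac{2AR\Gamma^3}N\le\frac{18}\Gamma.\end{aligned}$$

Adding the four exceptional probabilities gives at most $2T^3/\Gamma$. ∎

The process starts at $G_0=1\le A$. If it ends above $A$ and no step multiplies it by more than $2\Gamma$, it must visit $(A,2\Gamma A]$. Lemmas A.2 and A.3, with a union bound over at most $T^3$ steps, give

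$$\overline{\mathbb P}\big(G(\Pi)>A\big)\le\frac{pT}X+\frac{4T^2+2T^6}\Gamma.\tag{6}$$

### A.5 Proof of the Regret Bound

The *view* of agent $m$ consists of $\Pi$, $D_m$ and its coins. By the rectangle property, the likelihood ratio of the view is $L_mG(\Pi)/g_m(\Pi)$. By (4), this is at most $\Lambda\Gamma G(\Pi)$, except with probability $2/\Gamma$.

The view determines the agent's contexts and actions. Let $B'_m$ be the corresponding set $B'$, taken to be empty if these contexts are not distinct. Changing measure and using (5) and (3),

$$\overline{\mathbb P}\big(G(\Pi)\le A,\ \sigma_\theta\in B'_m\big)\le\frac2\Gamma+\frac{\Lambda\Gamma A(2+\Gamma)}N\le\frac3\Gamma.$$

Sum over $m$, and add (6) and the probability that $D$ is not simple. With $\overline{\mathbb P}$-probability at least $1-pT/X-1/T$,

$$\sum_ta_t\sigma_\theta(x_t)\le M\sqrt{2n\log N}\le\sqrt2\,\zeta T.$$

Some $\theta$ attains at least this probability. On that event, (1) gives

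$$\mathrm{Reg}(T)\ge\frac{\epsilon T}2\big(1-\sqrt2\zeta\big)\ge(1-152\zeta)\,T\sqrt{\frac{\log N}{2(X+n)}}.\qquad∎$$

## B The Exact Trade-off: Proofs of Theorems 4.2 and 5.1

### B.1 The Lower Bound

Take $X=\lceil pT/(1-\delta-2/T)\rceil$. Then $1-pT/X-1/T>\delta$ and $X+n=(1+o(1))(pT+n)$. If $X\le T-n$, Theorem 4.1 gives the claim.

Otherwise $p+1/M\ge1-o(1)$. A single agent can simulate the whole system without sending messages, and so with exposure at most $T^{-9}$. Theorem 4.1 with $M=1$ and $X=1$ then gives $\mathrm{Reg}^*_\sigma(p)\ge(1-o(1))\sqrt{T\log N/2}$.

These two applications exclude at most a $2/T$ fraction of tables.

### B.2 Regret of Algorithm 1

By Hoeffding's inequality, all but an $N^2e^{-2^b/(2T^2)}\le1/T$ fraction of tables satisfy

$$\mathbb E_x[\sigma_\theta(x)\sigma_{\theta'}(x)]\le1/T\quad\text{for all }\theta\ne\theta'.$$

Fix such a table and an environment $f_{\theta,\epsilon}$. We may assume $\epsilon>0$, since otherwise the regret is zero.

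After $j$ cycles, the leader holds $k_j=j+(M-1)\min\{j,u\}$ records. Put $k=k_n$. By concavity, $k_j\ge jk/n$.

For a wrong index, the sum in (2) has mean at most 1. It passes a given test with probability at most $e^{-(\beta-1)^2/2}=1/(NT^3)$. So no wrong index is announced, except with probability $T^{-2}$.

Put $\beta'=\beta+2\sqrt{\log T}=(1+o(1))\sqrt{2\log N}$ and $j_0=\lceil n\beta'^2/(\epsilon^2k)\rceil$. If $j_0\le n$, then $\epsilon\sqrt{k_{j_0}}\ge\beta'$. The true index then satisfies (2) at cycle $j_0$, except with probability $T^{-2}$, and every agent knows it one cycle later.

Regret is therefore confined to the first $t_0=\min\{T,M(j_0+1)\}$ rounds, where

$$\epsilon t_0\le T\min\Big\{\epsilon,\frac{\beta'^2}{\epsilon k}\Big\}+2M\le\frac{T\beta'}{\sqrt k}+2M.$$

Draw the random signs for these rounds in advance. Except with probability $T^{-2}$, at most $t_0/2+\sqrt{t_0\log T}$ of them are wrong. Since $M=o(\sqrt T)$, with probability at least $1-3T^{-2}$,

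$$\mathrm{Reg}(T)\le\frac{\epsilon t_0}2+\sqrt{\epsilon t_0\log T}\le(1+o(1))\,T\sqrt{\frac{\log N}{2k}}.\tag{7}$$

### B.3 Exposure of Algorithm 1

The transcript is determined by the shared records and by the value and time of the announcement. There are at most $NT+1$ possibilities for the announcement.

Fix the shared records and the attacker's coins, and let $\ell=\lceil\log N\rceil$. Each possible announcement then determines a list. The unshared contexts are independent and uniform, so a fixed list contains at least $\ell$ unshared records with probability at most

$$\binom T\ell(T2^{-b})^\ell\le T^{-8\ell}.$$

Since $(NT+1)T^{-8\ell}\le1/T$, any attack recovers at most $(M-1)u+\ell+1$ records in expectation.

If $pT\ge\ell+1$, choose

$$u=\min\Big\{n,\ \Big\lfloor\frac{pT-\ell-1}{M-1}\Big\rfloor\Big\}.$$

The exposure is then at most $p$, and $k\ge\min\{T,\,n+pT-\ell-M\}$. As $\ell+M=o(n)$, (7) gives the claimed bound.

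If $pT<\ell+1$, then $p=o(1/M)$. Send no messages, and let each agent apply (2) to its own records. The exposure is at most $T^{-9}\le p$. Apply the argument of Section B.2 to each agent separately, with the same $\beta$. Except with probability $3M/T^2\le\delta$, the total regret is at most $(1+o(1))M\sqrt{n\log N/2}$. This completes the proof of Theorem 4.2. ∎

### B.4 The MDP Case

In the MDP defined by $f$, we have $Q_1^*=(H-1)f$. Realizability follows. So does completeness, because the later classes consist of the optimal value functions.

An episode reveals exactly one bandit observation, namely $x$ and the Bernoulli variable $\mathbf 1\{s_2=\mathsf{good}\}$. Later actions have no effect, and the regret of the episode is $H-1$ times the bandit regret of its first action.

Every MDP protocol thus gives a bandit protocol with the same records and transcript. Conversely, the protocols of Section B.3 choose their decision rule before seeing the context, so they can be run in the MDP. Theorem 4.2 and Proposition 3.2 now give Theorem 5.1. ∎

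## C Proofs of Auxiliary Results

### C.1 Proof of Lemma 6.1

Normalizing $\nu$ does not decrease $G$ and leaves $\bar v$ unchanged. So assume that $\nu$ is a probability measure.

Draw $v\sim\nu$ and, given $v$, draw independent signs $\tau_x$ with means $\epsilon v_x$. Expectations in this proof refer to this joint law. The density of $\tau$ with respect to $\mu$ is $G$, and $\mathbb E[v\mid\tau]=\bar v(\tau)$.

Order $\mathcal X$ and put $\hat v_x=\mathbb E[v_x\mid\tau_{<x}]$. Then $\mathbb E[\tau_x\mid\tau_{<x}]=\epsilon\hat v_x$, so

$$G(\tau)=\prod_x(1+\epsilon\tau_x\hat v_x).$$

Let $c=(1-\lambda)/(1+\epsilon)^2$. For $|w|\le\epsilon$, Taylor's theorem gives $(1+w)^\lambda\le1+\lambda w-\lambda cw^2/2$. Hence

$$\mathbb E\big[(1+\epsilon\tau_x\hat v_x)^\lambda\,\big|\,v,\tau_{<x}\big]\le\exp\Big(\lambda\epsilon^2\big(v_x\hat v_x-\tfrac c2\hat v_x^2\big)\Big).$$

Iterating over $x$ yields

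$$\mathbb E\Big[G^\lambda\exp\Big(-\lambda\epsilon^2\big(\langle v,\hat v\rangle-\tfrac c2\|\hat v\|^2\big)\Big)\Big]\le1.$$

Both $G$ and $\hat v$ are functions of $\tau$. By Jensen's inequality conditional on $\tau$, the bound remains true with $\bar v$ in place of $v$. Finally,

$$\langle\bar v,\hat v\rangle-\tfrac c2\|\hat v\|^2\le\frac{\|\bar v\|^2}{2c},\qquad\kappa=\frac{\epsilon^2}{2c}.$$

Thus $\mathbb E[G^\lambda e^{-\lambda\kappa\|\bar v\|^2}]\le1$. Writing this expectation under $\mu$ gives the lemma. ∎

### C.2 Proof of Proposition 3.2

The covering bound follows by placing $\epsilon$ on a grid.

For the Eluder dimension, note that $|f_{\theta,\epsilon}-f_{\theta',\epsilon'}|$ equals $|\epsilon-\epsilon'|/2$ where the two rules agree, and $(\epsilon+\epsilon')/2$ elsewhere. Consider an Eluder sequence, at any scale, with contexts $x_1,\dots,x_J$. For each $i\ge2$, the witnessing difference is strictly larger at $x_i$ than at every earlier context. So some pair $e_i=\{\theta_i,\theta_i'\}$ of rules agrees on $x_1,\dots,x_{i-1}$ and disagrees on $x_i$. In particular, the contexts are distinct.

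Viewed as edges on $[N]$, these pairs form a forest. Indeed, suppose they contained a cycle, and let $e_i$ be its edge of smallest index. At $x_i$ the sign would change exactly once around the cycle, which is impossible.

Fix distinct contexts and such a forest. In a random table, the $J-j$ edges with index above $j$ all agree at $x_j$ with probability $2^{-(J-j)}$, independently over $j$. A union bound shows that a sequence of length $J$ exists with probability at most

$$2^{bJ}N^{2J}2^{-J(J-1)/2}.$$

For $J=\lceil2b+4\log_2N+3\rceil$, this is at most $2^{-J}\le1/T$. ∎
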